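# Semi-Infinite Transportation Games: A Direct Proof of Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider transportation problems with finitely many suppliers, countably many demanders, positive integer supplies and demands, and bounded nonnegative profits. Sánchez-Soriano, Llorca, Tijs and Timmer proved that such a problem has no duality gap, that its dual has an optimal solution, and hence that the associated game has a nonempty core. We give a short proof from first principles, consisting of one extremal choice, modelled on auction algorithms, and one convergent subsequence. It needs no reduction to assignment problems, no finite linear programming duality and no integrality theorem.

*Journal of Economic Literature Classification Number:* C71, C61.

*Keywords:* transportation games, duality gap, core, approximate complementary slackness.

## 1 Introduction

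Shapley and Shubik (1972) obtained the core of a finite assignment game from the dual of a linear program. Llorca, Tijs and Timmer (1999) showed that the core remains nonempty, for bounded rewards, when one side of the market is countably infinite. Llorca et al. (2004) studied the case of two infinite sides. Duality for other infinite transportation models was developed by Kortanek and Yamasaki (1982, 1995). Sánchez-Soriano, Llorca, Tijs and Timmer (2000a) considered an indivisible good with finitely many suppliers, countably many demanders and bounded profits. Their main result, Theorem 7, says that the primal and dual values agree and that the dual value is attained. Their Theorem 8 turns optimal dual solutions into core elements.

Their proof splits each agent into agents with unit supply or demand, translates plans between the two models, and averages a dual solution over the copies. That dual solution comes from the theorem of Llorca et al. (1999), which uses finite approximations, the so-called hard-choice number and a limit. The finite approximations in turn need linear programming duality and the existence of integer optima. One can avoid the splitting by truncating the transportation problem itself and passing to a limit, but that route still rests on these two finite theorems.

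In this paper we keep only the passage to the limit. Everything before it, the finite theorems included, is replaced by one lemma, proved directly for the infinite problem by checking two cases. The only outside result we use is that a bounded sequence in a finite-dimensional space has a convergent subsequence. The duality theorems for finite transportation problems and for bounded semi-infinite assignment problems come out as special cases.

The idea behind the lemma comes from auctions in finite markets. Approximate complementary slackness is due to Bertsekas (1979); see Bertsekas (2023) for an account. Crawford and Knoer (1981) and Demange, Gale and Sotomayor (1986) approach the core by raising prices in small steps. Bertsekas and Castañón (1989) and Walsh and Dieci (2017) give auctions for finite transportation problems, and our two cases correspond to the relabel and push operations of network flow algorithms (see Goldberg and Tarjan, 1990). Reducing the dual to finitely many variables is also standard (see Kortanek and Yamasaki, 1982). What we add is the observation that, when prices are attached to the finite side, an extremal choice can replace the algorithm, and the number of demanders plays no part in it.

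Section 2 fixes the notation and Section 3 proves the lemma. In Section 4 we derive the duality theorem and the result on the core. Section 5 remarks on divisible goods.

## 2 Transportation problems and games

Let $P$ be a finite nonempty set of suppliers and $Q$ a finite or countably infinite set of demanders. Supplier $i$ owns $s_i$ units of a good, where $s_i$ is a positive integer. Demander $j$ accepts at most $d_j$ units, where $d_j$ is a nonnegative integer. (Allowing $d_j=0$ is convenient in Section 5.) A unit sent along the *route* $(i,j)$ yields a profit $t_{ij}$, with $0\le t_{ij}\le K$ for some constant $K$. We call these data a *transportation problem* $T$. It is *semi-infinite* if $Q$ is infinite, and it is an *assignment problem* if all supplies and demands are 1. Write $\sigma=\sum_{i\in P}s_i$.

A *plan* is a matrix $X=[x_{ij}]$ of nonnegative integers with $\sum_j x_{ij}\le s_i$ for all $i\in P$ and $\sum_i x_{ij}\le d_j$ for all $j\in Q$. The primal value is

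$$v_p(T)=\sup\Big\{\sum_{i,j}t_{ij}x_{ij} : X\text{ is a plan}\Big\}\le K\sigma .$$

A pair $(u,v)\in\mathbb R_+^P\times\mathbb R_+^Q$ is *dual feasible* if $u_i+v_j\ge t_{ij}$ on every route. The dual value is

$$v_d(T)=\inf\Big\{\sum_{i\in P}s_iu_i+\sum_{j\in Q}d_jv_j : (u,v)\text{ is dual feasible}\Big\},$$

and $O_d(T)$ is the set of dual feasible pairs attaining it.

In the *transportation game* $(N,w)$ the players are $N=P\cup Q$. The worth $w(S)$ of $S\subset N$ is the supremum of the profits of plans that use only routes with both ends in $S$. Thus $w(N)=v_p(T)$. The *core* $C(w)$ consists of the $z\in\mathbb R_+^N$ with $\sum_{k\in N}z_k=w(N)$ and $\sum_{k\in S}z_k\ge w(S)$ for all $S\subset N$.

If $(u,v)$ is dual feasible, every plan satisfies $\sum t_{ij}x_{ij}\le\sum(u_i+v_j)x_{ij}$. Applying the supply and demand constraints to the plans available to $S$ gives *weak duality*:

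$$w(S)\le\sum_{i\in P\cap S}s_iu_i+\sum_{j\in Q\cap S}d_jv_j\qquad\text{for all }S\subset N. \tag{1}$$

In particular, $v_p(T)\le v_d(T)$.

## 3 Approximate equilibrium prices

Think of $u\in\mathbb R_+^P$ as the prices charged by the suppliers. The best surplus per unit available to demander $j$ is

$$v_j(u)=\max\Big\{0,\ \max_{i\in P}\,(t_{ij}-u_i)\Big\}.$$

Each $v_j(u)$ is continuous and nonincreasing in $u$, and the pair $(u,v(u))$ is dual feasible. Call a route $(i,j)$ *tight* at $u$ if $u_i+v_j(u)=t_{ij}$.

**Lemma 1** *For every $\varepsilon>0$ there are prices $u\in[0,K+\varepsilon]^P$ and a plan $X$ such that, for all $i\in P$ and $j\in Q$,*

*(a) if $u_i>0$, then $\sum_{k\in Q}x_{ik}=s_i$;*

*(b) if $x_{ij}>0$, then $u_i+v_j(u)\le t_{ij}+\varepsilon$;*

*(c) if $v_j(u)>0$, then $\sum_{h\in P}x_{hj}=d_j$.*

An example, whose data come from Example 9 of Sánchez-Soriano et al. (2000a), shows why the tolerance $\varepsilon$ is needed.

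**Example 2** Let $P=\{1\}$, $Q=\{1,2,\dots\}$ and $s_1=4$. Let $d_1=2$ and $t_{11}=3$, and for $j\ge2$ let $d_j=1$ and $t_{1j}=2-1/j$. At the price $u_1=2$ we have $v(u)=(1,0,0,\dots)$. Send two units to demander 1 and one unit each to demanders $n+1$ and $n+2$. Then (a)–(c) hold with $\varepsilon=1/n$. No price and plan work for $\varepsilon=0$: condition (c) forces $u_1\ge2$, so (b) permits only the route $(1,1)$, and (a) fails.

**Proof of Lemma 1.** Consider all pairs $(u,X)$, with $u\in\{0,\varepsilon,2\varepsilon,\dots\}^P$ and $X$ a plan, that satisfy (a) and (b). The pair $(0,0)$ is one of them. In any such pair, a supplier with $u_i>0$ uses some route by (a), so $u_i\le K+\varepsilon$ by (b). Hence only finitely many price vectors occur. Since a plan sends at most $\sigma$ units, we can choose a pair that

> maximizes $\sum_i u_i$ and, subject to this, sends as many units as possible along tight routes.

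Suppose that (c) fails for some $j$. Then $j$ has room for another unit. Also $v_j(u)>0$, so some route $(i,j)$ is tight. There are two cases for this supplier $i$.

*Case 1: all $s_i$ units of $i$ are sent along tight routes.* Raise $u_i$ by $\varepsilon$ and keep $X$. Condition (a) still holds, because $i$ is sold out. No surplus $v_k(u)$ increases. So (b) still holds for the other suppliers, and it holds for $i$ because the routes used by $i$ were tight before the rise. This contradicts the maximality of the sum of the prices.

*Case 2: some unit of $i$ is unsent, or is sent along a route that is not tight.* Send that unit to $j$ instead and keep $u$. The result is a plan, because $j$ had room. Condition (a) still holds, because no supplier sends less than before. Condition (b) still holds, because $(i,j)$ is tight. One more unit now travels along a tight route, which again contradicts the choice of the pair.

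Hence (c) holds. □

## 4 Duality and the core

We can now prove Theorem 7 of Sánchez-Soriano et al. (2000a).

**Theorem 3** *Let $T$ be a finite or semi-infinite transportation problem as in Section 2. Then*

1. $v_p(T)=v_d(T)$, *and*
2. $O_d(T)\neq\emptyset$.

**Proof.** Let $u$ and $X$ be as in Lemma 1. Using (a) and (c) for the equality, and (b) for the inequality, we get

$$\sum_{i\in P}s_iu_i+\sum_{j\in Q}d_jv_j(u)=\sum_{i,j}\big(u_i+v_j(u)\big)x_{ij}\le\sum_{i,j}t_{ij}x_{ij}+\varepsilon\sigma . \tag{2}$$

Taking $\varepsilon=1/n$, we obtain prices $u^n\in[0,K+1]^P$ such that, for every finite $F\subset Q$,

$$\sum_{i\in P}s_iu^n_i+\sum_{j\in F}d_jv_j(u^n)\le v_p(T)+\frac{\sigma}{n}. \tag{3}$$

A subsequence of $(u^n)$ converges to some $\bar u\in\mathbb R_+^P$. Pass to the limit in (3) along this subsequence, and then take the supremum over $F$. Since $(\bar u,v(\bar u))$ is dual feasible,

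$$v_d(T)\le\sum_{i\in P}s_i\bar u_i+\sum_{j\in Q}d_jv_j(\bar u)\le v_p(T).$$

By (1), both inequalities are equalities. So $v_p(T)=v_d(T)$ and $(\bar u,v(\bar u))\in O_d(T)$. □

The step from the dual to the core is the usual one, going back to Shapley and Shubik (1972) and Owen (1975). The *Owen set*, $\mathrm{Owen}(T)$, consists of the vectors $z\in\mathbb R^N$ given by $z_i=s_iu_i$ for $i\in P$ and $z_j=d_jv_j$ for $j\in Q$, where $(u,v)\in O_d(T)$.

**Theorem 4** *Let $T$ be as in Theorem 3 and let $(N,w)$ be its game. Then $\emptyset\ne\mathrm{Owen}(T)\subset C(w)$.*

**Proof.** By Theorem 3 the Owen set is nonempty, and each of its elements $z$ satisfies $\sum_{k\in N}z_k=v_d(T)=v_p(T)=w(N)$. The inequalities $\sum_{k\in S}z_k\ge w(S)$ are exactly (1). □

## 5 Final remark

Divisible goods were treated separately by Sánchez-Soriano et al. (2000b). Lemma 1 covers them too. Keep $P$ finite, $Q$ countable and $0\le t_{ij}\le K$, but let the supplies and demands be positive real numbers and let plans have nonnegative real entries. Inequality (1) holds as before.

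For every $n$ so large that $ns_i\ge1$ for all $i$, apply Lemma 1 with $\varepsilon=1/n$ to the supplies $\lfloor ns_i\rfloor$ and the demands $\lfloor nd_j\rfloor$. This gives prices $u^n\in[0,K+1]^P$ and an integer matrix $X^n$ such that $X^n/n$ is a plan for the divisible problem $T$. Dividing (2) for the rounded problem by $n$ yields, for every finite $F\subset Q$,

$$\sum_{i\in P}\frac{\lfloor ns_i\rfloor}{n}\,u^n_i+\sum_{j\in F}\frac{\lfloor nd_j\rfloor}{n}\,v_j(u^n)\le v_p(T)+\frac{\sigma}{n}.$$

The coefficients converge to $s_i$ and $d_j$, so this inequality can take the place of (3). Theorems 3 and 4 therefore hold for divisible goods as well, with no condition on the total demand and no uniform lower bound on the individual demands.
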